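# Acceleration without Randomness: Equalization, Traps, and Separable Functions of Bounded Curvature Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that deterministic stepsizes fully accelerate Gradient Descent, up to logarithmic factors, on separable smooth convex functions whose curvature has bounded variation far from the minimizer. Given a bound $V$ on this variation, one predetermined schedule reaches accuracy $\varepsilon$ in $\tilde O(\sqrt\kappa\,(V+\log\frac1\varepsilon)^2)$ steps on every such $\kappa$-conditioned problem, in every dimension. Without strong convexity, the error after $n$ steps is $\tilde O((1+V)^4/n^2)$. For standard losses $V$ is logarithmic, and the exponents are then optimal. The best previous deterministic rates for these functions were the silver rates, roughly $\kappa^{0.786}$ and $n^{-1.272}$. We also give one infinite schedule that attains the asymptotic rate $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ of random Arcsine stepsizes on all separable $\kappa$-conditioned functions whose curvatures have one-sided limits at the minimizer and at infinity.

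## 1 Introduction

Gradient Descent (GD) minimizes a smooth convex function $f:\mathbb R^d\to\mathbb R$ by iterating
$$x_t=x_{t-1}-\alpha_t\nabla f(x_{t-1}),\qquad t=1,2,\dots$$
Suppose $f$ is $m$-strongly convex and $M$-smooth, with condition number $\kappa=M/m$. Constant stepsizes need order $\kappa\log\frac1\varepsilon$ iterations. Altschuler and Parrilo [1] showed that if $f$ is separable, then i.i.d. inverse stepsizes from the Arcsine distribution on $(m,M)$ almost surely give the asymptotic contraction factor
$$R_{\rm acc}:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$
which corresponds to order $\sqrt\kappa\log\frac1\varepsilon$ iterations. This paper studies the first question they left open:

$$\textit{Can a deterministic stepsize schedule fully accelerate GD on separable functions?}$$

We show that it can, under a regularity assumption that concerns only the region beyond the initial distance to the minimizer.

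**Quadratics and general convex functions.** The answer is known at both extremes. For quadratics, the Chebyshev stepsizes fully accelerate [2]. For general convex functions, the silver stepsizes need $O(\kappa^{1/p}\log\frac1\varepsilon)$ iterations, where $p=\log_2(1+\sqrt2)\approx1.272$. Without strong convexity they have error $O(n^{-p})$ [3, 4]. No deterministic predetermined schedule improves on these exponents [5, 6].

**Why is derandomization difficult?** The argument of [1] needs the curvature at the current iterate to be fixed before the next stepsize is drawn. Against a deterministic schedule, the function and the initialization can be chosen with every stepsize known. A direct union bound over functions is not available, because long steps amplify tiny changes in the function or the initialization.

### 1.1 Contribution

A function is *separable* if $f(x)=\sum_{i=1}^d f_i([Ux]_i)$ for some orthogonal matrix $U$. Our bounds depend on the following quantity.

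**Definition 1.1 (Curvature variation).** Let $f$ be separable, convex and $M$-smooth, with minimizer $x^*$, and let $x_0$ be the initialization. Define
$$\lambda_i(r):=\frac{f_i'([Ux^*]_i+r)}{r}\quad(r\ne0),\qquad \rho_i:=\big|[U(x_0-x^*)]_i\big|.$$
We call $\lambda_i$ the *curvature* of $f_i$. For $\tau\in(0,1]$, add the total variations of $\log\max\{\lambda_i/M,\tau\}$ on $(-\infty,-\rho_i]$ and on $[\rho_i,\infty)$. The *curvature variation* $V_\tau(f,x_0)$ is the maximum of this sum over all $i$ with $\rho_i>0$.

Quadratics have variation zero. The definition places no restriction on $f_i$ within distance $\rho_i$ of its minimizer. For $\kappa$-conditioned functions, a floor $\tau\le1/\kappa$ has no effect.

**Theorem 1.2 (Deterministic acceleration).** There is an absolute constant $C$ with the following properties.

(i) Given $m$, $M$, $V\ge0$ and $\varepsilon\in(0,\frac12]$, there is a schedule of
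$$n\le C\sqrt\kappa\,\Big(V+\log\tfrac1\varepsilon\Big)^2\log^C(3\kappa)$$
positive stepsizes such that $\|x_n-x^*\|\le\varepsilon\|x_0-x^*\|$. This holds in every dimension, for every separable, $m$-strongly convex, $M$-smooth $f$ and every $x_0$ with $V_{1/\kappa}(f,x_0)\le V$.

(ii) Given $M$, $V\ge0$ and $n\ge1$, there is a schedule of $n$ positive stepsizes such that
$$\max\left\{\frac{f(x_n)-f(x^*)}{M\|x_0-x^*\|^2},\ \frac{\|\nabla f(x_n)\|}{M\|x_0-x^*\|}\right\}\le\frac{C(1+V)^4\log^C(3n)}{n^2}.$$
This holds in every dimension, for every separable, convex, $M$-smooth $f$ with a minimizer $x^*$ and every $x_0\neq x^*$ with $V_{1/n^2}(f,x_0)\le V$.

The assumption is often easy to check. Say that $f$ has *$k$ pieces* if, for each $i$, the real line splits into at most $k$ intervals on each of which $f_i'$ is convex or concave. The Huber, logistic, log-cosh and squared hinge losses have at most two pieces. Adding a quadratic to $f_i$ does not change $k$, and semialgebraic components have finitely many pieces. With $k$ pieces,
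$$V_\tau(f,x_0)\le2(k+1)\log\tfrac1\tau\qquad\text{for every }x_0.\tag{1.1}$$

**Corollary 1.3 (Finitely many pieces).** On separable functions with $k$ pieces, deterministic schedules achieve the iteration bound $O(k^2\sqrt\kappa\,\mathrm{polylog}(\kappa)\log\frac1\varepsilon)$ in the strongly convex case. They achieve the rate $O(k^4\,\mathrm{polylog}(n)/n^2)$ in the convex case.

Asymptotically, the logarithmic losses disappear.

**Theorem 1.4 (The Arcsine rate without randomness).** For $0<m<M$ there is one infinite sequence of stepsizes in $[1/M,1/m]$ with the following property. Let $f$ be separable, $m$-strongly convex and $M$-smooth. Suppose each $\lambda_i(r)$ has limits, not necessarily equal, as $r\to0^+$, $0^-$, $+\infty$ and $-\infty$. Then, from every initialization,
$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le R_{\rm acc}.$$

| Stepsizes | Quadratic | Separable, $O(1)$ pieces | Convex |
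|---|---|---|---|
| Constant | $\Theta(\kappa)$ | $\Theta(\kappa)$ | $\Theta(\kappa)$ |
| Random | $\Theta(\kappa^{1/2})$ [7, 8] | $\Theta(\kappa^{1/2})$, asymptotically [1] | $O(\kappa^{0.738})$ [11] |
| Deterministic | $\Theta(\kappa^{1/2})$ [2] | $\tilde\Theta(\kappa^{1/2})$, **Corollary 1.3** | $\Theta(\kappa^{1/p})$ [3, 6] |

*Table 1. Iteration counts for GD, omitting the factor $\log\frac1\varepsilon$. The previous best bound for the bold entry was $O(\kappa^{1/p})$, where $1/p\approx0.786$.*

### 1.2 Discussion

**Optimality.** Our classes contain all quadratics. For these, order $\sqrt\kappa\log\frac1\varepsilon$ iterations are necessary when $\kappa$ is large, and objective error of order $n^{-2}$ is unavoidable [12]. So for fixed $k$, Corollary 1.3 is optimal up to logarithmic factors, even among methods with momentum. Our powers of the logarithm are large, and we have not optimized them.

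**Relation with other stepsize schedules.** The Arcsine theorem needs no assumption on the variation, but its guarantee is for one problem at a time. Its finite-time version [1, §5.2] becomes informative after order $d\kappa$ iterations. Theorem 1.2 holds for all problems in the class at once and does not depend on $d$.

Random schedules also beat the silver exponent in expectation on general convex functions [9, 10]. The best exponent we know of there is $1.3555$ [11], compared with $2$ in Theorem 1.2(ii). Stable orderings of the Chebyshev steps were developed for quadratics in [13, 14].

**Borrowed ideas.** The equalization property of the Arcsine distribution comes from [7, 8], and its use beyond quadratics from [1]. Controlling random products by fractional moments is classical [15]. Nesting short steps recursively between long ones appears in [3, 4, 16].

**Constructiveness.** We use probability only to show that the schedules exist. The schedule of Theorem 1.2 is built from words that satisfy finitely many explicit inequalities, none involving $f$. A random word satisfies them with probability at least $1/2$. Once checked, it works for the whole class.

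### 1.3 Organization

§2 explains the ideas. §3 proves Theorem 1.2 and Corollary 1.3, and §4 proves Theorem 1.4. §5 lists remaining questions. Two calculations are deferred to Appendix A.

## 2 Conceptual overview: acceleration by deterministic stepsizes

By separability it suffices to treat univariate $f$. Normalize $M=1$ and $x^*=0$, and write $h_t$ for the stepsizes. With $\lambda(x)=f'(x)/x\in[0,1]$, GD reads
$$x_t=\big(1-h_t\lambda(x_{t-1})\big)x_{t-1}.$$
Call a finite list of stepsizes a *word*, and call its sum its *duration*. Full acceleration calls for words of duration $H$ and length about $\sqrt H$. Such a word contains many long steps. We control them in two ways.

### 2.1 Equalization limits growth

If the variation is bounded, then the distances beyond the initial one split into a few *zones*. Within a zone, $\lambda$ is nearly constant on each side of the minimizer. The dynamics there are essentially described by two curvatures and the current sign.

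This family is small enough for a union bound. A slightly tilted Arcsine distribution has a fractional moment below one for every relevant curvature, so a typical word is stable for all pairs of curvatures at once. The iterates may move badly when they pass between zones, but they can gain only a limited factor per zone. This caps the growth, however often the word is repeated.

### 2.2 Convexity makes progress permanent

A cap on growth does not give convergence. For that we use the monotonicity of $f'$.

Suppose GD visits a point $z>0$ of small curvature. Then $f'$ is small on all of $(0,z]$, so an overshoot into the negative side is shallow. That side may be very steep. However, after time $\sigma$ there, the gradient is at most the depth divided by $1+\sigma$. If long steps are suitably spaced, the return jump lands below $z/2$. Thus $z$ is a *trap*: the iterates never again exceed it in magnitude.

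The schedule alternates a stable word with a recursive call that uses shorter steps. The recursive call either reaches the target accuracy or finds a trap. The stable word then halves the trap or finds a much flatter one. Remark 2.3 of [1] asks whether equalization can be combined with the consistency of a single convex function. This argument combines them in the separable setting.

## 3 Proof of main result

In §3.1–§3.3, $f:\mathbb R\to\mathbb R$ is convex and $1$-smooth, with minimizer $0$. An iterate that reaches $0$ stays there. We call a point $z\ne0$ *$T$-flat* if $\lambda(z)\le1/T$.

### 3.1 Traps

For a word $(h_1,\dots,h_n)$ and $0\le i<j\le n+1$, let $\sigma_{ij}:=\sum_{i<t<j}h_t$.

**Definition 3.1 (Spaced words).** Let $H,K\ge1$. A word with entries in $(0,H]$ is *$(H,K)$-spaced* if
$$h_ih_j\le KH(1+\sigma_{ij})\qquad(1\le i<j\le n),\tag{3.1}$$
$$h_i\le K(1+\sigma_{0i})\quad\text{and}\quad h_i\le K(1+\sigma_{i,n+1})\qquad(1\le i\le n).\tag{3.2}$$

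This property is preserved when $H$ increases. It is also preserved under concatenation: for steps in different words, (3.1) follows from $h_i\le H$ and the first inequality of (3.2) for $h_j$.

**Lemma 3.2 (Trap lemma).** Run GD with an $(H,K)$-spaced word of length $n$. Suppose the iterate $z=x_q$ is $2KH$-flat. Then:

(a) $|x_t|\le|z|$ for all $t\ge q$.

(b) If $h_{q+1}+\dots+h_t\ge T'$, then either $|x_t|\le|z|/2$ or $x_t$ is $T'$-flat.

(c) $|z|\le2K|x_0|$.

(d) $|f'(x_n)|\le K|f'(z)|$.

*Proof.* By symmetry assume $z>0$, and put $g=f'(z)\le z/(2KH)$.

If $x_i,\dots,x_{j-1}$ have the same sign, then both $|x_t|$ and $|f'(x_t)|$ are nonincreasing along this run. Hence
$$|x_i|\ \ge\ |x_{j-1}|+\sigma_{ij}|f'(x_{j-1})|\ \ge\ (1+\sigma_{ij})|f'(x_{j-1})|.\tag{3.3}$$

Suppose step $i$ moves from $(0,z]$ to the negative side. Then $|x_i|\le h_ig\le z/2$. If the next change of sign occurs at step $j$, then (3.3) and (3.1) give
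$$x_j\le h_j|f'(x_{j-1})|\le\frac{h_ih_j}{1+\sigma_{ij}}\,g\le KHg\le\frac z2.$$
By induction, a trajectory that visits $(0,z]$ has magnitude at most $z/2$ from its next change of sign onward. This proves (a).

For (b), suppose $|x_t|>z/2$. Then the sign has not changed since time $q$. So (3.3) gives $z\ge x_t(1+T'\lambda(x_t))$, and therefore $T'\lambda(x_t)<1$.

For (c), suppose $|x_0|<z/(2K)$. If $x_0<0$, then by (3.3) and (3.2) the first positive iterate is at most $K|x_0|<z/2$. The same bound is trivial if $x_0>0$. The induction above now bounds every iterate by $z/2$, contradicting $x_q=z$.

For (d), if $x_n\ge0$ then $f'(x_n)\le g$ by (a). Otherwise let $i>q$ be the last change of sign. Then (3.3) and (3.2) give $|f'(x_n)|\le h_ig/(1+\sigma_{i,n+1})\le Kg$. ∎

### 3.2 One stable word for all functions

Fix $s,\delta\in(0,\frac12)$ and a pair of curvatures $a=(a_+,a_-)$. Define a $2\times2$ matrix $A_a(h)$, indexed by signs, as follows. For a sign $e$, put $u=ha_e$ and
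$$A_a(h)_{e,e}=(|1-u|+\delta u)^s\,\mathbf 1_{(1-\delta)u<1},\qquad A_a(h)_{e,-e}=(|1-u|+\delta u)^s\,\mathbf 1_{(1+\delta)u>1}.$$
Row $e$ sums to $\Psi(ha_e)$, where
$$\Psi(u):=(|1-u|+\delta u)^s\big(1+\mathbf 1_{|1-u|<\delta u}\big).$$
Let $Z_a(p,q)$ be the sum of the entries of $A_a(h_{p+1})\cdots A_a(h_q)$.

Suppose that $|\lambda(x_t)/a_{\operatorname{sign}x_t}-1|\le\delta$ for $p\le t<q$. Then
$$|x_q|^s\le Z_a(p,q)\,|x_p|^s.\tag{3.4}$$
Indeed, if $x_q\ne0$, the signs of the iterates select one term of $Z_a(p,q)$, and that term is at least $|x_q/x_p|^s$.

If the steps are independent and $\mathbb E\,\Psi(h_ta_\pm)\le\theta$ for each of them, then
$$\mathbb E\,Z_a(p,q)\le2\theta^{\,q-p}.\tag{3.5}$$

The next lemma turns growth bounds within zones into a global bound.

**Lemma 3.3 (Climbing lemma).** Consider a finite trajectory with steps in $(0,H]$, where $H\ge1$, and with $|x_0|\le\rho$. Partition $(\rho,\infty)$ into $P$ intervals $(r,r']$, called zones, the last of which is unbounded. Let $\Gamma\ge1$, and suppose that $|x_q|\le\Gamma|x_p|$ whenever $|x_p|,\dots,|x_{q-1}|$ lie in one zone. Then
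$$\max_t|x_t|\le(H\Gamma)^P\rho.$$

*Proof.* Let $X=\max_t|x_t|$, and consider a zone $(r,r']$ with $r<X$. Let $q$ be the first time with $|x_q|\ge\min\{r',X\}$. Let $p-1$ be the last earlier time with $|x_{p-1}|\le r$.

One step multiplies the magnitude by at most $H$, so $|x_p|\le Hr$. The magnitudes of $x_p,\dots,x_{q-1}$ lie in the zone. Hence $\min\{r',X\}/r\le H\Gamma$. Multiplying over all such zones proves the lemma. ∎

We now choose the distribution. For the rest of §3, $T$ exceeds a large absolute constant, and
$$L=\log T,\qquad s=\frac1L,\qquad\gamma=\frac12+s,\qquad\delta=L^{-3},\qquad K=L^{15}.$$
For $1\le H\le T/2$, let $\mu_H$ have density proportional to $h^{-1-\gamma}$ on $[\delta,H]$. Arcsine stepsizes follow the same power law, with $\gamma=\frac12$, away from the endpoints. Put $N=\sqrt{H/\delta}$. Below, $c>0$ denotes an absolute constant, and $o(1)$ refers to $T\to\infty$, uniformly in $H$.

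**Lemma 3.4 (Robust equalization).** For every $a\in[\frac1{2H},1]$, we have $\mathbb E_{h\sim\mu_H}\Psi(ha)\le1-cs^2/N$.

**Lemma 3.5 (Spacing).** With probability $1-o(1)$, a word of $\lceil L^3N\rceil$ independent samples from $\mu_H$ is $(H,K)$-spaced and has duration at least $H/2$.

Both lemmas are proved in Appendix A.

**Proposition 3.6 (Stable word).** For every $1\le H\le T/2$ there is an $(H,K)$-spaced word $w_H$, of length at most $L^5\sqrt H$ and duration at least $H/2$, with the following property. Let $\rho>0$ and $V\ge0$, and let $f$ be any function for which
$$\log\max\{\lambda,1/T\}\ \text{ has total variation at most }V\text{ on }\{|x|\ge\rho\},\tag{3.6}$$
where the variations on the two half-lines are added. If $|x_0|\le\rho$ and $w_H$ is repeated any number of times, then all iterates satisfy
$$|x_t|\le e^G\rho,\qquad G:=28(1+V)L^5.$$

*Proof.* **Step 1: choosing the word.** Let $\mathcal A=\{e^{-i\delta/4}:i=0,1,\dots\}\cap[\frac1{2H},1]$, so that $|\mathcal A|=O(L^4)$. Draw $n=\lceil L^3N\rceil\le L^5\sqrt H$ independent steps from $\mu_H$.

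By Lemma 3.4 and (3.5), each $a\in\mathcal A^2$ satisfies $\mathbb EZ_a(0,n)\le2e^{-cL}$, and $\mathbb EZ_a(p,q)\le2$ for all $p<q$. By Markov's inequality, the conditions
$$Z_a(0,n)\le1,\qquad Z_a(p,q)\le T^3\qquad(a\in\mathcal A^2,\ 0\le p<q\le n)\tag{3.7}$$
fail with probability $O(L^8(e^{-cL}+n^2T^{-3}))=o(1)$. Fix a word $w_H$ that satisfies (3.7) and the conclusions of Lemma 3.5. This choice does not involve $f$.

Any segment of the repeated word consists of full copies of $w_H$ and at most two partial copies. So if the hypothesis of (3.4) holds on a segment for some $a\in\mathcal A^2$, the magnitude grows over that segment by a factor of at most
$$\Gamma:=T^{6/s}=e^{6L^2}.$$

**Step 2: zones.** The function $\lambda$ is continuous away from $0$. By (3.6), we can split $(\rho,\infty)$ into $P\le1+4V/\delta$ zones such that both functions $r\mapsto\log\max\{\lambda(\pm r),1/T\}$ oscillate by at most $\delta/4$ on each zone.

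Fix a zone. Call a sign $e$ *idle* if $\lambda(er)\le1/H$ throughout the zone. If $e$ is not idle, then the floor $1/T$ is inactive on that side, because $H\le T/2$. Hence some $a_e\in\mathcal A$ satisfies $|\lambda(er)/a_e-1|\le\delta$ throughout the zone. For an idle sign, choose $a_e\in\mathcal A$ arbitrarily.

Consider a stay in this zone. Step 1 applies up to the first iterate with an idle sign. For the rest of the stay, all multipliers $1-h\lambda$ lie in $[0,1]$, so the sign stays idle and the magnitude does not increase. The growth during the stay is therefore at most $\Gamma$.

Lemma 3.3 now gives $\log(|x_t|/\rho)\le(1+4VL^3)(6L^2+L)\le G$. ∎

### 3.3 Univariate setting

**Proposition 3.7 (Convergence or flatness).** Given $T$, $V\ge0$ and $\varepsilon\in(0,\frac12]$, there is a $(\frac T{2K},K)$-spaced word of length
$$O\Big(\sqrt T\,L^{23}\big(V+\log\tfrac1\varepsilon\big)^2\Big)$$
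with the following property. If $f$ satisfies (3.6) with $\rho=|x_0|>0$, then either some iterate is $T$-flat, or the last iterate has magnitude at most $\varepsilon\rho$.

*Proof.* **Step 1: construction.** Set
$$D=\big\lceil2(G+L^2+\log\tfrac1\varepsilon)\big\rceil,\qquad B=4(D+1)^2.$$
Let $T_j=TB^{j-J}$ for $0\le j\le J$, where $J\ge0$ is chosen so that $2K\le T_0<2KB$.

Let $\mathcal S_0$ consist of $\lceil DT_0\rceil$ unit steps. For $j\ge1$, put $H_j=T_{j-1}/(2K)$, and let $\mathcal W_j$ consist of $\lceil2T_j/H_j\rceil$ copies of $w_{H_j}$. Thus $\mathcal W_j$ has duration at least $T_j$. Define, by concatenation,
$$\mathcal S_j:=(\mathcal S_{j-1}\mathcal W_j)^D\,\mathcal S_{j-1}.$$
The word $\mathcal S_0$ is $(1,K)$-spaced, and by induction $\mathcal S_j$ is $(H_j,K)$-spaced. So within $\mathcal S_j$, Lemma 3.2 applies to every $T_{j-1}$-flat iterate. The required word is $\mathcal S_J$.

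**Step 2: length.** We have $|\mathcal S_0|\le2D\sqrt{2KB}\sqrt{T_0}$ and $|\mathcal W_j|\le3L^5\sqrt{2KB}\sqrt{T_j}$. Since $\sqrt B=2(D+1)$,
$$\frac{|\mathcal S_j|}{\sqrt{T_j}}\le\frac12\,\frac{|\mathcal S_{j-1}|}{\sqrt{T_{j-1}}}+3DL^5\sqrt{2KB}.$$
Thus $|\mathcal S_J|=O(D^2L^{12.5}\sqrt T)$. Substituting $D=O(L^5(V+\log\frac1\varepsilon))$ gives the stated length.

**Step 3: induction.** Put $R=e^G\rho$ and $\varepsilon_j=(2K)^je^{-L^2}\varepsilon$. Since $J\le L$ and $\log(2K)\le L$, we have $\varepsilon_j\le\varepsilon$. The choice of $D$ gives $2^{-D}R\le\varepsilon_0\rho$. It suffices to prove the following for all $j\le J$.

> *Claim.* Run $\mathcal S_j$ from any point of $[-R,R]$. Then all iterates lie in $[-R,R]$. Moreover, either some iterate is $T_j$-flat, or the last iterate has magnitude at most $\varepsilon_j\rho$.

For $j=0$, unit steps never increase the magnitude. If no iterate is $T_0$-flat, each step contracts by a factor of at most $1-1/T_0$. The last iterate then has magnitude at most $e^{-D}R\le\varepsilon_0\rho$.

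Now let $j\ge1$. Call one of the $D+1$ copies of $\mathcal S_{j-1}$ *trapped* if it contains a $T_{j-1}$-flat iterate, counting its endpoints.

We first prove boundedness. A copy that starts in $[-R,R]$ stays there, by induction. If it is trapped, Lemma 3.2(a) keeps all later iterates in $[-R,R]$. If it is not trapped, it ends within $\varepsilon_{j-1}\rho\le\rho$ of the origin. Proposition 3.6 then keeps the following $\mathcal W_j$ in $[-R,R]$, and the argument repeats.

For the second assertion, assume that no iterate is $T_j$-flat. If the last copy is not trapped, it ends within $\varepsilon_{j-1}\rho$ and we are done. Otherwise it contains a $T_{j-1}$-flat iterate $z$. By Lemma 3.2(a), it suffices to show that $|z|\le\varepsilon_j\rho$. There are two cases.

* *Some earlier copy is not trapped.* That copy ends within $\varepsilon_{j-1}\rho$. The remainder of $\mathcal S_j$ is a concatenation of $(H_j,K)$-spaced words. Applying Lemma 3.2(c) to this remainder gives $|z|\le2K\varepsilon_{j-1}\rho=\varepsilon_j\rho$.

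* *Every copy is trapped.* Choose $T_{j-1}$-flat iterates $z_0,\dots,z_D=z$, one from each copy. A full word $\mathcal W_j$ lies between $z_i$ and $z_{i+1}$, and $z_{i+1}$ is not $T_j$-flat. Lemma 3.2(b) gives $|z_{i+1}|\le|z_i|/2$. Hence $|z|\le2^{-D}R\le\varepsilon_0\rho$. ∎

### 3.4 Multivariate setting

*Proof of Theorem 1.2.* Rescale so that $M=1$. In the coordinates $U(x-x^*)$, GD acts on each $f_i$ separately, and each $f_i$ inherits the smoothness and strong convexity of $f$. Coordinates with $\rho_i=0$ do not move. Squared distances, squared gradient norms and objective gaps all add over coordinates. So it suffices to prove the univariate bounds with $\rho=|x_0|>0$.

(i) Apply Proposition 3.7 with $T$ equal to the larger of $2\kappa$ and a large absolute constant. Since $\lambda\ge1/\kappa$, condition (3.6) holds and no point is $T$-flat. Hence $|x_n|\le\varepsilon\rho$.

(ii) Take
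$$T=\frac{n^2}{C_1(1+V)^4\log^{50}(3n)},\qquad\varepsilon=\frac1T,$$
where $C_1$ is a large absolute constant. If $T$ is below the threshold required in §3.2, use unit steps. Both ratios in the theorem are then at most $1$, which suffices when $C$ is large.

Otherwise the word of Proposition 3.7 has length at most $n$. Condition (3.6) holds because raising the floor from $1/n^2$ to $1/T$ cannot increase the variation. Let $x$ be the last iterate. Either $|x|\le\rho/T$, or some iterate $z$ is $T$-flat. In the second case, Lemma 3.2 gives $|x|\le|z|\le2K\rho$ and $|f'(x)|\le K|z|/T$. So in both cases
$$|f'(x)|\le\frac{2K^2\rho}T,\qquad f(x)-f(0)\le xf'(x)\le\frac{4K^3\rho^2}T.$$
Finally, pad the word to length $n$ with unit steps, which increase neither quantity. ∎

*Proof of (1.1) and Corollary 1.3.* Split the pieces of $f_i$ at its minimizer, giving at most $k+1$ intervals. On each interval, $r$ has constant sign, and $f_i'([Ux^*]_i+r)-br$ is either convex for all $b$ or concave for all $b$. So either all sublevel sets or all superlevel sets of $\lambda_i$ there are intervals. Thus $\lambda_i$ has at most two monotone parts per interval.

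Each monotone part contributes at most $\log\frac1\tau$ to the variation, which proves (1.1). The convex rate follows from Theorem 1.2(ii). Since (1.1) holds for every initialization, the strongly convex bound follows by repeating the schedule of Theorem 1.2(i) for accuracy $\frac12$. ∎

## 4 The exact asymptotic rate

Here we use the Arcsine distribution itself. Its equalization property [1, Lemma 2.2] states that if $1/h\sim\mathrm{Arcsine}(m,M)$, then
$$\mathbb E\log|1-ha|=\log R_{\rm acc}\qquad\text{for all }a\in[m,M].\tag{4.1}$$
Moreover, the variance of $\log|1-ha|$ is bounded uniformly over $a\in[m,M]$ [1, Appendix B.3].

*Proof of Theorem 1.4.* As before, take $M=1$ and $x^*=0$. There are finitely many coordinates, so we may assume $f$ is univariate.

**Step 1: moments.** Fix a rational $\vartheta\in(R_{\rm acc},1)$. We have $\log|1-ha|\le\log\kappa$. So (4.1) and Taylor's theorem give
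$$\mathbb E|1-ha|^s=1+s\log R_{\rm acc}+O_\kappa(s^2),$$
uniformly in $a\in[m,1]$. Also $\Psi(ha)\le|1-ha|^s+2(2\delta\kappa)^s$. Choosing first $s$ and then $\delta$ small enough, we obtain
$$\mathbb E\,\Psi(ha)\le\vartheta^s\qquad\text{for all }a\in[m,1].$$
Let $\mathcal A=\{e^{-i\delta/4}:i=0,1,\dots\}\cap[m,1]$.

**Step 2: choosing the sequence.** For each $k\ge1$, set $h_t=1$ at the times $k^3\le t<k^3+k$. Draw all other steps independently, with Arcsine inverses.

A unit step neither reverses the sign nor increases the magnitude. So (3.4) remains valid if each unit step is assigned the identity matrix. Let $\nu(p,q)$ count the random steps in $(p,q]$. As in (3.5),
$$\mathbb EZ_a(p,q)\le2\vartheta^{s\nu(p,q)}.$$
Since $\sum_{p<q}q^{-3}<\infty$, almost surely there is a finite $C_\vartheta$ such that
$$Z_a(p,q)\le C_\vartheta\,q^3\,\vartheta^{s\nu(p,q)}\qquad(a\in\mathcal A^2,\ 0\le p<q).\tag{4.2}$$
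Fix one realization for which (4.2) holds for every rational $\vartheta\in(R_{\rm acc},1)$. This is the schedule.

**Step 3: convergence.** Fix $f$, $x_0$ and $\vartheta$, and assume that no iterate equals $0$. By continuity and the four limits, $(0,\infty)$ splits into finitely many zones on each of which both functions $\log\lambda(\pm r)$ oscillate by at most $\delta/4$. In each zone, (3.4) therefore applies with some $a\in\mathcal A^2$.

Apply Lemma 3.3 to $x_p,\dots,x_q$, with $\rho=|x_p|$, $H=\kappa$ and the growth bound from (4.2). This gives a constant $b$, depending on $f$ and $\vartheta$, such that
$$|x_q|\le b\,q^b\,|x_p|\qquad(p<q).\tag{4.3}$$

At the start of the $k$-th run of unit steps, the magnitude is thus at most polynomial in $k$. That run contracts it by a factor of at most $(1-m)^k$. By (4.3), it then grows by at most another polynomial factor before the next run ends. Hence $x_t\to0$.

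**Step 4: rate.** From some time $p$ onward, all iterates lie in the innermost zone. Then (3.4) and (4.2) give
$$|x_q|\le(C_\vartheta q^3)^{1/s}\,\vartheta^{\nu(p,q)}\,|x_p|.$$
Since $\nu(p,q)/q\to1$, we get $\limsup_q|x_q|^{1/q}\le\vartheta$. Letting $\vartheta$ decrease to $R_{\rm acc}$ completes the proof. ∎

## 5 Conclusion and future work

For separable functions of bounded curvature variation, the optimal convergence exponents require neither momentum nor randomness. Three questions remain.

* We do not settle derandomization for all separable functions. The variation enters only in Proposition 3.6, to bound excursions beyond the initial distance. What is the best dependence on $V$?
* Can the logarithmic factors be removed for a fixed number of pieces, and can the words be given in closed form?
* Lemma 3.2 uses the ordering of the real line. Which non-separable classes have a similar trapping property?

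## Appendix A. Deferred proofs

The parameters are those of §3.2. We repeatedly use that $(H/\delta)^s=\Theta(1)$.

### A.1 Proof of Lemma 3.4

Write $d\omega=u^{-1-\gamma}du$ and $\psi_r(u)=|1-u|^r-1$.

**Step 1: an exact identity.** We claim that $\int_0^\infty\psi_{2s}\,d\omega=0$. Recall that $2s=2\gamma-1$, and substitute $u\mapsto1/u$ on $(1,\infty)$. For $0<\eta<1$ this gives
$$\int_\eta^\infty|1-u|^{2s}d\omega=\int_\eta^1(1-u)^{2\gamma-1}(1+u)u^{-1-\gamma}du=\frac{(1-\eta)^{2\gamma}\eta^{-\gamma}}\gamma.$$
Subtract $\int_\eta^\infty d\omega=\eta^{-\gamma}/\gamma$ and let $\eta\to0$. The claim follows because $\gamma<1$.

**Step 2: a strict gain.** We have $\psi_s=\frac12\psi_{2s}-\frac12\psi_s^2$, and $\psi_s\ge s\log3$ on $[4,5]$. Hence $\int_0^\infty\psi_s\,d\omega\le-cs^2$. Also $\psi_s(u)\le-su$ on $(0,\frac12]$, so $\int_0^{1/2}\psi_s\,d\omega\le-cs$.

The function $v\mapsto\int_0^v\psi_s\,d\omega$ decreases up to $v=2$ and increases afterward. It is therefore at most $-cs^2$ for every $v\ge\frac12$.

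**Step 3: errors.** Cutting off the lower end costs at most
$$\int_0^\delta|\psi_s|\,d\omega=O(s\delta^{1-\gamma})=O(s^{5/2}).$$
By concavity of $t\mapsto t^s$,
$$0\le\Psi(u)-1-\psi_s(u)\le s\delta u|1-u|^{s-1}+\mathbf 1_{|1-u|<\delta u}.$$
The right side has $\omega$-integral $O(\delta)=O(s^3)$, because $\int_0^\infty u^{-\gamma}|1-u|^{s-1}du=O(1/s)$.

Since $a\delta\le\delta$ and $aH\ge\frac12$, it follows that $\int_{a\delta}^{aH}(\Psi-1)\,d\omega\le-cs^2$ for large $T$. Finally,
$$\mathbb E\,\Psi(ha)-1=\frac{\gamma a^\gamma}{\delta^{-\gamma}-H^{-\gamma}}\int_{a\delta}^{aH}(\Psi-1)\,d\omega,$$
and the prefactor is at least $\gamma(\delta/2H)^\gamma\ge c/N$. ∎

### A.2 Proof of Lemma 3.5

Let $n=\lceil L^3N\rceil$. Direct integration gives
$$\mathbb P(h>y)\le\sqrt{\delta/y}\quad(y>0),\qquad\mathbb P(h>y)\ge c\sqrt{\delta/y}\quad(\delta\le y\le H/2).\tag{A.1}$$
The first bound implies $\mathbb E\sqrt h=O(L\sqrt\delta)$. By the second, some step exceeds $H/2$ except with probability at most $e^{-cL^3}$. This proves the claim about the duration.

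Let $\Sigma_\ell$ be a sum of $\ell\ge1$ independent steps. Bounding it below by its largest term and using (A.1),
$$\mathbb E(1+\Sigma_\ell)^{-1/2}\le\int_0^1\mathbb P(h\le t^{-2})^\ell\,dt\le\sqrt{\frac2H}+\int_0^\infty e^{-c\ell\sqrt\delta\,t}dt=\sqrt{\frac2H}+\frac1{c\ell\sqrt\delta}.$$
With $\Sigma_0=0$, this yields
$$Q:=\sum_{\ell=0}^n\mathbb E(1+\Sigma_\ell)^{-1/2}=O(L^3/\sqrt\delta).$$

For $i<j$, the variables $h_i$, $h_j$ and $\sigma_{ij}$ are independent. Apply the first bound of (A.1) to $h_j$ and sum over pairs. The probability that (3.1) fails is at most
$$\sum_{i<j}\mathbb E\sqrt{\frac{\delta h_i}{KH(1+\sigma_{ij})}}\ \le\ \frac n{N\sqrt K}\,Q\ \mathbb E\sqrt h\ =\ O\Big(\frac{L^7}{\sqrt K}\Big).$$
In the same way, (3.2) fails with probability at most $2Q\sqrt{\delta/K}=O(L^3/\sqrt K)$. Both bounds are $o(1)$ because $K=L^{15}$. ∎
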